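# DEGENERATE EXTREMA UNDER SEVERAL QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Let $I$ and $J_1,\dots,J_n$ be quadratic polynomials on a real Hilbert space, and consider a critical point of $I$ subject to $J_i=0$ at which the constraint gradients are independent. We show that, once the matrix in Vogel's eigenvalue criterion is allowed to be singular, every degenerate real analytic critical point in $n-1$ variables occurs, up to a change of coordinates and the addition of a positive definite form. We also prove that $n-1$ cannot be replaced by $n$.

## 1. Introduction.

Let $I,J_1,\dots,J_n$, $n\ge1$, be smooth functions on a real Hilbert space $\mathcal H$, and let $M$ be the set where all the $J_i$ vanish. Throughout, $y$ is a point of $M$ at which the gradients $\nabla J_i$ are linearly independent and $I'+\sum\lambda_iJ_i'=0$. We write $\mathcal C$ for the span of these gradients and $A$ for the self-adjoint operator representing $I''+\sum\lambda_iJ_i''$ at $y$. Vogel ([11, Theorem 3.1]) works under two hypotheses.

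**(S)** The part of the spectrum of $A$ below some positive number consists of finitely many eigenvalues of finite multiplicity. We let $k$ be the number of negative ones, counting multiplicity.

**(K)** $\ker A\cap\mathcal C^\perp=\{0\}$.

Choose $\xi_1,\dots,\xi_l$ so that the $A\xi_i$ form a basis of $\mathcal R(A)\cap\mathcal C$, where $\mathcal R(A)$ is the range, and put $E=(\langle\xi_i,A\xi_j\rangle)$. Vogel proves that $y$ is a strict local minimum of $I$ on $M$ if $E$ has at least $k$ negative eigenvalues. Conversely, at any local minimum $E$ has at least $k$ non-positive eigenvalues (Maddocks [9]; see Lemma 2.1). Under (S) and (K), therefore, the criterion can be improved only where $E$ is singular.

For general smooth data, any behavior can be built into the higher derivatives of $I$. The natural place to seek an improvement is the class of *quadratic problems*, in which $I$ and the $J_i$ are continuous polynomials of degree at most two. With one constraint such problems are very rigid. Wang and Xia ([13]) proved that the second order sufficient condition is necessary at a local non-global minimum of the trust region problem, and Wang, Song and Xia ([12]) treated more general single constraints. Song, Liu and Xia ([10]) observed that this necessity can fail with two constraints. A related global phenomenon is the theorem of Degtyarev, Itenberg and Kharlamov ([3]) that an intersection of three real quadrics can have arbitrarily many components. We ask which local behaviors a given number of quadratic constraints can produce.

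Let $f$ be real analytic near $0\in\mathbb R^m$, with $f(0)=0$ and $\nabla f(0)=0$. We say that the problem has *normal form* $f$ at $y$ if there are a Hilbert space $\mathcal K$ and an analytic diffeomorphism $\Psi$, from a neighborhood of $0$ in $\mathbb R^m\times\mathcal K$ onto a neighborhood of $y=\Psi(0)$ in $M$, such that
$$I(\Psi(s,\rho))=I(y)+f(s)+\|\rho\|^2. \tag{1.1}$$
Then $y$ is a local minimum, or a strict one, exactly when $0$ is one for $f$. By the splitting lemma ([6]), whose usual proof preserves analyticity, every local minimum of a quadratic problem satisfying (S) has a normal form with $f=O(|s|^3)$.

Our main example is Theorem 3.1. For each $n\ge2$ it gives one fixed set of $n$ quadratic constraints and one fixed quadratic form. Adding a small *linear* term to this form produces any prescribed $f$ in $n-1$ variables as a normal form, with (S) and (K) satisfied. An extension of Vogel's criterion which settled the singular case for this one family would thus decide whether an arbitrary analytic function of $n-1$ variables has a local minimum.

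The number $n-1$ is sharp in two senses. Under (K), no strict minimum of a quadratic problem has $n$ independent degenerate directions (Theorem 2.1). This gives a complete list of the normal forms of strict minima under (S) and (K). Without (K) there can be more degenerate directions, but $s_1^R+\dots+s_n^R$ still cannot occur with $n$ constraints when $R$ is large (Theorem 4.1).

It is elementary that any polynomial can be encoded by quadratic equations, using one for each monomial. The point here is that the number of constraints depends only on the number of variables. Two ingredients of the example are familiar from other settings: the representation of functions by Schur complements of symmetric pencils ([7]), and the eigenvectors of the backward shifts on the full Fock space ([2]).

## 2. Zero eigenvalues.

Let $\mathcal N=\{h\in\mathcal C^\perp: Ah\in\mathcal C\}$. This is the null space of the second variation on the tangent space $\mathcal C^\perp$. If (1.1) holds with $f=O(|s|^3)$, then $\dim\mathcal N=m$. The following lemma is essentially due to Maddocks ([9]).

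**Lemma 2.1.** *Assume* (S) *and* (K). *Then $\dim\ker E=\dim\mathcal N$. If $y$ is a local minimum, then $E$ has at least $k$ non-positive eigenvalues.*

*Proof.* By (S), $\mathcal R(A)=(\ker A)^\perp$. Hence $(\mathcal R(A)\cap\mathcal C)^\perp=\ker A\oplus\mathcal C^\perp$, a subspace of codimension $l$. Put
$$U=\{h:Ah\in\mathcal C\}=\ker A\oplus\operatorname{span}\{\xi_1,\dots,\xi_l\}.$$
The null space of the form $\langle h,Ah\rangle$ on $U$ is $U\cap(\ker A\oplus\mathcal C^\perp)=\ker A\oplus\mathcal N$. This proves the first statement.

Let $U_+\subset U$ be a subspace on which the form is positive definite and whose dimension is the number of positive eigenvalues of $E$. It is $A$-orthogonal to $\ker A\oplus\mathcal C^\perp$, and so meets that space trivially. At a local minimum the form is non-negative on $\mathcal C^\perp$, hence on $\ker A\oplus\mathcal C^\perp\oplus U_+$. Therefore $k\le l-\dim U_+$. □

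In a quadratic problem we may translate $y$ to $0$ and replace $I$ by $I-I(y)+\sum\lambda_iJ_i$. This changes $I$ on $M$ only by a constant, and gives
$$I(x)=\tfrac12\langle x,Ax\rangle,\qquad J_i(x)=\langle b_i,x\rangle+\tfrac12\langle x,A_ix\rangle, \tag{2.1}$$
where the $A_i$ are bounded and self-adjoint and the $b_i$ are a basis of $\mathcal C$.

**Theorem 2.1.** *Let $y$ be a strict local minimum of a quadratic problem with $n$ constraints, and assume* (K). *Then $\dim\mathcal N\le n-1$.*

*Proof.* We use (2.1). By (K), $A$ maps $\mathcal N$ injectively into $\mathcal C$, so $\dim\mathcal N\le n$. Suppose that equality holds. Then there is a linear isomorphism $\eta\mapsto h(\eta)$ from $\mathbb R^n$ onto $\mathcal N$ with $Ah(\eta)=\sum\eta_ib_i$. Define $u:\mathbb R^n\to\mathbb R^n$ by
$$u_i(\eta)=\langle h(\eta),A_ih(\eta)\rangle .$$

Fix $\eta$, write $h=h(\eta)$, and take a smooth curve $x(t)=th+t^2h_2+O(t^3)$ in $M$. The constraints give $\langle b_i,h_2\rangle=-\frac12u_i(\eta)$. Since $\langle h,Ah\rangle=0$,
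$$I(x(t))=t^3\langle Ah,h_2\rangle+O(t^4)=-\tfrac12t^3\,\eta\cdot u(\eta)+O(t^4).$$
As $0$ is a local minimum, $\eta\cdot u(\eta)=0$ for every $\eta$.

We claim that $u$ vanishes somewhere on the unit sphere. For $n=1$ this is immediate. Suppose that $n\ge2$ and that there is no zero. Then $\eta\cos\theta+(u/|u|)\sin\theta$, $0\le\theta\le\pi/2$, is a homotopy of maps of the sphere from the identity to $u/|u|$, so $u/|u|$ has degree one. But $u$ is even, so the preimages of a regular value come in antipodal pairs and the degree is even. This proves the claim.

If $u(\eta)=0$ and $\eta\ne0$, then $I$ and all the $J_i$ vanish on the whole line $\mathbb Rh(\eta)$. The minimum is therefore not strict. □

**Note.** For $n=1$, Lemma 2.1 and Theorem 2.1 show that Vogel's condition on $E$ is necessary for a strict minimum of a quadratic problem satisfying (S) and (K), in agreement with [12] and [13]. Hypothesis (K) cannot be omitted from the theorem. The problem $I=\sum t_i^2$, $J_i=t_i-s_i^2$ on $\mathbb R^{2n}$ has normal form $s_1^4+\dots+s_n^4$.

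## 3. Normal forms in $n-1$ variables.

In this section $n\ge2$ and $m=n-1$. Let $W$ be the set of non-empty finite words in the letters $1,\dots,m$, and let $W_0=W\cup\{\emptyset\}$. We write $|\alpha|$ for the length of a word and $\alpha\beta$ for concatenation. For $s\in\mathbb R^m$ and $\alpha=i_1\cdots i_d$, put $s^\alpha=s_{i_1}\cdots s_{i_d}$, with $s^\emptyset=1$.

Let $\mathcal K=\ell^2(W)$. For $z\in\mathcal K$ we use the convention $z_\emptyset=1$ and set
$$Q_i(z)=\sum_{\alpha\in W_0}z_\alpha z_{\alpha i},\qquad Q=(Q_1,\dots,Q_m).$$
These are continuous quadratic polynomials. Let $\mathcal H=\mathbb R^m\times\mathbb R^m\times\mathbb R\times\mathcal K$, with points $(p,w,\tau,z)$. For $g\in\mathcal K$ consider the problem
$$\begin{aligned}
I_g&=-2|p|^2+|w|^2+\|z\|^2+2\langle g,z\rangle,\\
J_i&=\tau w_i+Q_i(z)-2p_i\qquad(i=1,\dots,m),\\
J_n&=\tau^2+\|z\|^2-1.
\end{aligned}\tag{3.1}$$
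The constraint gradients are independent at every point of $M$. Let $M^+$ be the part of $M$ where $\tau>0$, and define
$$\Phi_g(s,z)=\sum_{\alpha\in W_0}\sum_{i=1}^m(z_{\alpha i}-s_iz_\alpha)^2+2\langle g,z\rangle .$$
Expanding the squares gives
$$\Phi_g(s,z)=\|z\|^2+2\langle g,z\rangle-2s\cdot Q(z)+|s|^2(1+\|z\|^2). \tag{3.2}$$

**Lemma 3.1.** *The formulas*
$$\tau=\sqrt{1-\|z\|^2},\qquad w=\sqrt2\,s-\frac{Q(z)}{\sqrt2+\tau},\qquad p=\frac{\tau w+Q(z)}2$$
*define an analytic diffeomorphism from $\{(s,z):s\in\mathbb R^m,\ \|z\|<1\}$ onto $M^+$. In these coordinates $I_g=\Phi_g(s,z)$.*

*Proof.* On $M^+$ the constraints determine $\tau$ and $p$ from $(w,z)$. For fixed $z$, the map $s\mapsto w$ is an affine bijection, and it and its inverse depend analytically on $z$. This proves the first statement.

By (3.2), for every $s$ and every point of $\mathcal H$,
$$I_g-2\sum_{i=1}^ms_iJ_i+|s|^2J_n=\Phi_g(s,z)+|w-\tau s|^2-2|s-p|^2 .$$
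The stated formulas give
$$w-\tau s=(\sqrt2-\tau)s-\frac{Q(z)}{\sqrt2+\tau}=\sqrt2\,(s-p),$$
so the last two terms cancel. □

We next complete the square in $z$. For $|s|<1$ put
$$\gamma_\alpha(s)=\sum_{\beta\in W_0}g_{\alpha\beta}s^\beta\quad(\alpha\in W),\qquad F_g(s)=2\sum_{\alpha\in W}g_\alpha s^\alpha-\sum_{\alpha\in W}\gamma_\alpha(s)^2 .$$

**Lemma 3.2.** *There is an analytic diffeomorphism $(s,z)\mapsto(s,\rho)$ of $\{|s|<1\}\times\mathcal K$ onto itself, taking $(0,-g)$ to $(0,0)$, such that $\Phi_g(s,z)=F_g(s)+\|\rho\|^2$.*

*Proof.* Define an operator $T=T(s)$ on $\mathcal K$ by $(Tz)_i=0$ and $(Tz)_{\alpha i}=s_iz_\alpha$ for $\alpha\in W$. It is linear in $s$ and has norm $|s|$, so $1-T$ has an inverse depending analytically on $s$. Regard $s$ as an element of $\mathcal K$ supported on the words of length one, and put $r=(1-T)z-s$. Then $\Phi_g=\|r\|^2+2\langle g,z\rangle$.

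The Neumann series gives $(1-T)^{-1}s=(s^\alpha)_{\alpha\in W}$ and $(1-T^*)^{-1}g=\gamma(s)$. Hence
$$\Phi_g=\|r\|^2+2\langle\gamma(s),r\rangle+2\sum_{\alpha\in W} g_\alpha s^\alpha=\|r+\gamma(s)\|^2+F_g(s).$$
Take $\rho=r+\gamma(s)$. □

**Lemma 3.3.** *Let $f$ be real analytic near $0\in\mathbb R^m$, with $f(0)=0$. For every sufficiently small $\epsilon>0$ there is a $g\in\mathcal K$ with $\|g\|\le\frac12$ such that*
$$F_g(s)=F_g(0)+f(\epsilon s)\qquad(|s|<1).$$
*Moreover $g\to0$ as $\epsilon\to0$.*

*Proof.* We work in the Banach space of real families $(g_\alpha)_{\alpha\in W}$ with finite norm $\|g\|_*=\sum2^{|\alpha|}|g_\alpha|$. Note that $\|g\|\le\frac12\|g\|_*$. Define a bilinear map by
$$\Gamma(g,h)_\delta=\sum_{\alpha\in W}\ \sum_{\substack{\beta,\beta'\in W_0\\ \beta\beta'=\delta}}g_{\alpha\beta}h_{\alpha\beta'}\qquad(\delta\in W).$$
For each $\alpha\in W$ we have $\sum_{\beta'}2^{|\beta'|}|h_{\alpha\beta'}|\le\frac12\|h\|_*$. Also
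$$\sum_{\alpha\in W}\sum_{\beta\in W_0}2^{|\beta|}|g_{\alpha\beta}|=\sum_{\delta\in W}|g_\delta|\sum_{j=0}^{|\delta|-1}2^j\le\|g\|_* .$$
Therefore $\|\Gamma(g,h)\|_*\le\frac12\|g\|_*\|h\|_*$. Multiplying out the absolutely convergent series for $\gamma_\alpha^2$ gives
$$F_g(s)-F_g(0)=\sum_{\delta\in W}\bigl(2g-\Gamma(g,g)\bigr)_\delta\,s^\delta .$$

Write $f(\epsilon s)=\sum_{\delta\in W}a_\delta s^\delta$, assigning each Taylor coefficient to the corresponding word with non-decreasing letters. The Taylor series of $f$ converges absolutely near $0$ and has no constant term, so $\|a\|_*\to0$ as $\epsilon\to0$. Once $\|a\|_*\le1$, the map
$$g\mapsto\tfrac12\bigl(a+\Gamma(g,g)\bigr)$$
sends the closed ball of radius $\|a\|_*$ about $0$ into itself and has Lipschitz constant at most $\frac12$ there. Its fixed point is the required $g$. □

**Theorem 3.1.** *Let $n\ge2$, and let $f$ be real analytic near $0\in\mathbb R^{n-1}$, with $f(0)=0$ and $\nabla f(0)=0$. There is a $g\in\mathcal K$, of arbitrarily small norm, for which*
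$$y=\bigl(0,\,0,\,\sqrt{1-\|g\|^2},\,-g\bigr)$$
*is a constrained critical point of problem* (3.1) *with the following properties.*

(a) *The problem has normal form $f$ at $y$.*

(b) *The spectrum of $A$ is $\{-4,0,2\}$, and* (S) *and* (K) *hold with $k=n-1$.*

(c) *For a suitable choice of the $\xi_i$, the matrix $E$ is a negative multiple of $f''(0)$.*

*Proof.* Take $\epsilon$ and $g$ as in Lemma 3.3. By Lemma 3.2, $F_g(s)$ is the minimum of $\Phi_g(s,\cdot)$, attained at a point which depends analytically on $s$ and equals $-g$ when $s=0$. Thus $\nabla F_g=\Phi_s$ and $F_g''=\Phi_{ss}-\Phi_{sz}\Phi_{zz}^{-1}\Phi_{zs}$, where the derivatives of $\Phi=\Phi_g$ are taken at the minimizer. From (3.2),
$$\nabla F_g(0)=-2Q(-g),\qquad F_g''(0)_{ij}=2(1+\|g\|^2)\delta_{ij}-2\langle q_i,q_j\rangle, \tag{3.3}$$
where $q_i=\nabla Q_i(-g)$.

Since $\nabla f(0)=0$, we have $Q(-g)=0$. Hence $y$ is the point of $M^+$ with coordinates $(s,z)=(0,-g)$. Near $y$ the three lemmas give
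$$I_g=I_g(y)+f(\epsilon s)+\|\rho\|^2 ,$$
and rescaling $s$ proves (a).

The gradient of $I_g$ vanishes at $y$, so all the multipliers are zero and
$$A(p,w,\tau,z)=(-4p,\,2w,\,0,\,2z).$$
The kernel of $A$ is the $\tau$-axis. It is not tangent to $M$, because $\partial J_n/\partial\tau>0$ at $y$. This proves (b).

At $y$ we have $\nabla J_i=(-2e_i,\tau e_i,0,q_i)$ for $i\le m$, where the $e_i$ are the standard basis vectors. These gradients form a basis of $\mathcal R(A)\cap\mathcal C$. With $A\xi_i=\nabla J_i$ and $\tau^2=1-\|g\|^2$,
$$E_{ij}=-\delta_{ij}+\tfrac12\tau^2\delta_{ij}+\tfrac12\langle q_i,q_j\rangle=-\tfrac14F_g''(0)_{ij}$$
by (3.3). Thus $E=-\frac14\epsilon^2f''(0)$, which is (c). □

**Corollary 3.1.** *Let $f=O(|s|^3)$ be a real analytic function of $d\ge1$ variables with a strict local minimum at $0$. Then $f$ is a normal form of a quadratic problem with $n$ constraints satisfying* (S) *and* (K) *if and only if $d\le n-1$.*

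*Proof.* Necessity is Theorem 2.1. For sufficiency, apply Theorem 3.1 to $f+s_{d+1}^2+\dots+s_{n-1}^2$ and include the extra variables in $\rho$. □

**Note.** If $0$ is an isolated critical point of the complexification of $f$, then a finite dimensional space suffices for (a). Keep only the words of length at most $D$, where $D\ge2$, and restrict the sums over $\alpha$ in $Q_i$, in $J_n$ and in the sum of squares defining $\Phi_g$ to $|\alpha|<D$. Lemmas 3.1 and 3.2 then hold with the same proofs, the truncated sum replacing $\|z\|^2$ in the last term of (3.2) and in the statement of Lemma 3.1. Truncating $a$ and $\Gamma$ in Lemma 3.3 gives $F_g(s)=F_g(0)+f(\epsilon s)+O(|s|^{D+1})$. For large $D$ an analytic change of variables removes the error term, by the finite determinacy of isolated critical points ([1, §6]).

## 4. Normal forms in $n$ or more variables.

We now drop (K). We use the complexification $\mathcal H_{\mathbb C}$, extending $\langle\cdot,\cdot\rangle$ bilinearly and writing $\|\cdot\|$ for the Hermitian norm.

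We need Rellich's theorem ([8, Chapter VII]) in the following form. Let $P_0$ and $P_1$ be bounded and self-adjoint, and let $0$ be an isolated eigenvalue of $P_0$ of finite multiplicity. Then for small real $t$ the spectrum of $P_0+tP_1$ near $0$ consists of finitely many eigenvalues which, together with their eigenvectors, can be chosen analytic in $t$. The rest of the spectrum stays away from $0$.

The first lemma is a version of the classical bound on the length of Jordan chains in an indefinite inner product ([5]).

**Lemma 4.1.** *Let $P_0$ and $P_1$ be as above, acting on a real Hilbert space. Suppose that $P_0$ is not negative definite on any subspace of dimension $n+1$. Then there is a $c>0$ such that, for small real $t\neq0$ and all complex $X$,*
$$\|(P_0+tP_1)X\|\ge c|t|^{2n+2}\operatorname{dist}\bigl(X,\ker(P_0+tP_1)\bigr).$$

*Proof.* By the spectral theorem it suffices to show that an eigenvalue branch $\theta(t)=at^\ell+\cdots$, with $a\ne0$ and $\ell\ge2$, has $\ell\le2n+2$. Let $X(t)=\sum t^jX_j$ be a corresponding analytic eigenvector. Taking its real or imaginary part and rescaling, we may assume that it is real and that $\|X_0\|=1$. Since
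$$(t-t')P_0=t(P_0+t'P_1)-t'(P_0+tP_1),$$
we have
$$\langle X(t),P_0X(t')\rangle=\frac{t\theta(t')-t'\theta(t)}{t-t'}\,\langle X(t),X(t')\rangle=-a\sum_{\substack{i+j=\ell\\ i,j\ge1}}t^it'^{\,j}+\cdots,$$
where the omitted terms have total degree greater than $\ell$.

The matrix $(\langle X_i,P_0X_j\rangle)_{1\le i,j\le\ell-1}$ therefore has entries $0$ for $i+j<\ell$ and $-a$ for $i+j=\ell$. It is non-singular, and its leading block of size $\lfloor(\ell-1)/2\rfloor$ is zero. So it has at least that many negative eigenvalues. Hence $\lfloor(\ell-1)/2\rfloor\le n$. □

**Lemma 4.2.** *Let $P(\lambda)=P_0+\sum_{i=1}^n\lambda_iP_i$, where the $P_i$ are bounded and self-adjoint on a real Hilbert space and $0$ is an isolated eigenvalue of $P_0$ of finite multiplicity. There is an $\eta\in\mathbb R^n\setminus\{0\}$ such that, for small real $t\neq0$, every complex $X\in\ker P(t\eta)$ satisfies $\langle X,P_iX\rangle=0$ for $i=1,\dots,n$.*

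*Proof.* For small real $\lambda$, restrict $P(\lambda)$ to the finite dimensional spectral subspace belonging to the spectrum near $0$. The Riesz projection onto this subspace is analytic in $\lambda$, and so are the coefficients of the characteristic polynomial of the restriction. Let $h(\lambda)$ be the lowest coefficient which is not identically zero, say that of degree $d$. Then $\dim\ker P(\lambda)=d$ wherever $h(\lambda)\ne0$.

Choose $\eta\neq0$ so that $h(t\eta)$ is not identically zero. For small $t\ne0$ the kernel has constant dimension near $t\eta$, so the projection onto it is a Riesz projection and is smooth there. Any $X\in\ker P(t\eta)$ thus extends to a smooth family with $P(\lambda)X(\lambda)=0$. Differentiating gives $P_iX+P(t\eta)\partial_iX=0$. Pairing with $X$ gives the result. □

**Lemma 4.3.** *Let $G:\mathbb C^q\to\mathbb C^n$ be a polynomial map of degree at most two with an isolated zero at $0$. Then $|G(v)|\ge c|v|^{2^n}$ near $0$, for some $c>0$.*

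*Proof.* We may assume that $q\ge1$. Since the zero is isolated, $q\le n$, and $q$ generic linear combinations of the components of $G$ still have an isolated zero at $0$. Its multiplicity $\mu$ is at most $2^q$ by Bézout's inequality ([4, §12.3]). Every monomial of degree $\mu$ lies in the ideal which these combinations generate in the ring of convergent power series ([1, §5]). Hence $|v|^\mu\le C|G(v)|$ near $0$. □

**Theorem 4.1.** *Suppose that a quadratic problem with $n$ constraints, whose gradients are independent at $y$, has a normal form $f$ in $m\ge n$ variables at $y$. Suppose that $f=O(|s|^R)$ for an integer $R$, and that $0$ is an isolated critical point of the complexification of $f$. Then*
$$R\le2^{n+1}(n+1)+1 .$$

*Proof.* Assume instead that
$$R-1>2^n(2n+2). \tag{4.1}$$
We use the normalization (2.1), write $J=(J_1,\dots,J_n)$, and let $C$ denote various constants.

By (1.1), $A$ is non-negative on $\mathcal C^\perp$, so it is not negative definite on any subspace of dimension $n+1$. Also $\langle h,Ah\rangle\ge c\|h\|^2$, with $c>0$, on a closed subspace of codimension $m+n$. The spectral subspace of $A$ for $(-\infty,c/2]$ is therefore finite dimensional. Thus (S) holds, and $A$ has finite dimensional kernel and closed range.

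The map $\Psi$ extends holomorphically. By the inverse function theorem, the extension parametrizes a neighborhood of $0$ in $M_{\mathbb C}=\{x\in\mathcal H_{\mathbb C}:J(x)=0\}$, and $I\circ\Psi=f(s)+\langle\rho,\rho\rangle$. It follows that

$(*)$ *$0$ is an isolated critical point of $I$ on $M_{\mathbb C}$.*

Put $x(s)=\Psi(s,0)$. For real $s$, choose $\lambda(s)\in\mathbb R^n$ so that
$$r(s)=Ax(s)+\sum\lambda_i(s)\nabla J_i(x(s))$$
is tangent to $M$ at $x(s)$. Then $\lambda$ and $r$ are analytic and $\lambda(0)=0$. The vector $r(s)$ is the gradient of $I|_M$ at $x(s)$, so (1.1) gives $r(s)=O(|s|^{R-1})$. This says that certain Taylor coefficients vanish, and so it remains true for complex $s$.

We first show that, for small complex $s$,
$$|s|^{2^n}\le C|\lambda(s)|. \tag{4.2}$$
Let $\delta=|\lambda(s)|+|s|^{R-1}$, and let $v$ be the orthogonal projection of $x(s)$ onto the complexified kernel of $A$. We have $\|Ax(s)\|\le C\delta$, so $\|x(s)-v\|\le C\delta$. Since $J(x(s))=0$, this gives $|J(v)|\le C\delta$.

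Every zero of $J$ in the complexified kernel of $A$ is a critical point of $I$. By $(*)$, Lemma 4.3 applies to the restriction of $J$ to this kernel, and so $\|v\|\le C\delta^{2^{-n}}$. As $|s|\le C\|x(s)\|$, we obtain
$$|s|^{2^n}\le C\bigl(|\lambda(s)|+|s|^{R-1}\bigr).$$
By (4.1) the last term can be absorbed, which proves (4.2).

The holomorphic map $\lambda:(\mathbb C^m,0)\to(\mathbb C^n,0)$ thus has an isolated zero. This is impossible if $m>n$. Hence $m=n$, and then $\lambda$ maps each neighborhood of $0$ onto a neighborhood of $0$.

Now define self-adjoint operators on $\mathbb R\oplus\mathcal H$ by
$$P_0(x_0,x)=(0,Ax),\qquad P_i(x_0,x)=(\langle b_i,x\rangle,\ x_0b_i+A_ix),$$
and let $P(\lambda)=P_0+\sum\lambda_iP_i$. For $X=(1,x)$ we have $\langle X,P_0X\rangle=2I(x)$ and $\langle X,P_iX\rangle=2J_i(x)$. Therefore $X(s)=(1,x(s))$ satisfies
$$P(\lambda(s))X(s)=\bigl(2f(s)-\langle x(s),r(s)\rangle,\ r(s)\bigr)=O(|s|^{R-1}).$$

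Take $\eta$ from Lemma 4.2. For small $t>0$ there is a small complex $s$ with $\lambda(s)=t\eta$, and $|s|\le Ct^{2^{-n}}$ by (4.2). Lemma 4.1, applied to $P_0$ and $\sum\eta_iP_i$, gives
$$\operatorname{dist}\bigl(X(s),\ker P(t\eta)\bigr)\le C\,t^{(R-1)2^{-n}-(2n+2)} .$$
By (4.1) this tends to zero with $t$. Since $X(s)\to(1,0)$, we obtain after normalization vectors $(1,x_t)\in\ker P(t\eta)$ with $x_t\to0$.

By Lemma 4.2, $J(x_t)=0$. The second component of the equation $P(t\eta)(1,x_t)=0$ reads
$$Ax_t+t\sum\eta_i\nabla J_i(x_t)=0 .$$
So $x_t$ is a critical point of $I$ on $M_{\mathbb C}$, and $(*)$ forces $x_t=0$ for small $t$. The last equation then becomes $\sum\eta_ib_i=0$, contradicting the independence of the $b_i$. □

**Corollary 4.1.** *Let $m\ge1$. Every real analytic $f$ in $m$ variables with $f(0)=0$ and $\nabla f(0)=0$ is a normal form of some quadratic problem with $n$ constraints having independent gradients if and only if $n\ge m+1$. If $R>2^{m+1}(m+1)+1$, the least number of such constraints which realizes $s_1^R+\dots+s_m^R$ is exactly $m+1$.*

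*Proof.* If $n\ge m+1$, apply Theorem 3.1, adding squares as in Corollary 3.1. If $n\le m$, Theorem 4.1 excludes $s_1^R+\dots+s_m^R$, whose only complex critical point is $0$. □

**Note.** The example at the end of Section 2 shows that some lower bound on $R$ is needed in the corollary. We do not claim that the numerical bound on $R$ in Theorem 4.1 is the best possible.

## References

[1] V.I. Arnold, S.M. Gusein-Zade and A.N. Varchenko, *Singularities of differentiable maps*, Vol. I, Birkhäuser, Boston, 1985.

[2] K.R. Davidson and D.R. Pitts, *Invariant subspaces and hyper-reflexivity for free semigroup algebras*, Proc. London Math. Soc., **78** (1999), 401-430.

[3] A. Degtyarev, I. Itenberg and V. Kharlamov, *On the number of components of a complete intersection of real quadrics*, arXiv:0806.4077.

[4] W. Fulton, *Intersection theory*, Springer-Verlag, Berlin, 1984.

[5] I. Gohberg, P. Lancaster and L. Rodman, *Indefinite linear algebra and applications*, Birkhäuser, Basel, 2005.

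[6] D. Gromoll and W. Meyer, *On differentiable functions with isolated critical points*, Topology, **8** (1969), 361-369.

[7] J.W. Helton, S.A. McCullough and V. Vinnikov, *Noncommutative convexity arises from linear matrix inequalities*, J. Funct. Anal., **240** (2006), 105-191.

[8] T. Kato, *Perturbation theory for linear operators*, 2nd ed., Springer-Verlag, Berlin, 1976.

[9] J.H. Maddocks, *Restricted quadratic forms and their application to bifurcation and stability in constrained variational principles*, SIAM J. Math. Anal., **16** (1985), 47-68.

[10] M. Song, H. Liu and Y. Xia, *On local minimizers of quadratically constrained nonconvex homogeneous quadratic optimization with at most two constraints*, arXiv:2107.05816.

[11] T.I. Vogel, *Sufficient conditions for multiply constrained extrema*, Pacific J. Math., **180** (1997), no. 2.

[12] J. Wang, M. Song and Y. Xia, *On local minimizers of generalized trust-region subproblem*, arXiv:2108.13729.

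[13] J. Wang and Y. Xia, *Closing the gap between necessary and sufficient conditions for local nonglobal minimizer of trust region subproblem*, SIAM J. Optim., **30** (2020), 1980-1995.
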